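# Strong convergence of perturbed CQ algorithms for a maximal monotone mapping with slack of the sharp order 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the step of a CQ algorithm is perturbed by a viscosity term or an error of size $\sigma_n$, the half-space $C_n$ is usually enlarged by a slack of order $\sigma_n$, so that it still contains the solution set. We show that a slack of order $\sigma_n^{4/3}$ is enough in a real Hilbert space for three kinds of steps: a fixed averaged mapping, such as a product and average of resolvents; a resolvent with parameters in a compact subinterval of $(0,\infty)$; and an extragradient step with admissible step sizes bounded away from zero. If a solution exists and $\sigma_n\to0$, the iterates converge strongly to the solution nearest to the initial point, although $C_n$ may contain no solution for all large $n$. The slack is computed from the current iterates, and the solution set need not be bounded or satisfy an error bound. A planar viscosity example shows that the exponent $4/3$ cannot be increased. No exponent larger than $1$ works for all data if the earlier half-spaces are all kept, if two resolvents are alternated, or if the mapping is merely nonexpansive.

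*Keywords:* Hybrid method, viscosity method, maximal monotone mapping, inexact cuts, strong convergence.
*2010 MSC:* 47H05, 47H09, 47J25, 49J40.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection, $N_C$ for the normal cone, $F(W)$ for the fixed point set of $W$, $J_r^A=(I+rA)^{-1}$ for the resolvent of $A$, and $t_+=\max\{t,0\}$.

The CQ algorithm goes back to Haugazeau [6]; see also Solodov and Svaiter [17], Bauschke and Combettes [1], and Nakajo and Takahashi [13]. It starts from $x_0\in C$, computes a trial point $z_n$ from $x_n$, and sets

$$
\begin{cases}
C_n=\{v\in C:\|z_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\\
Q_n=\{v\in C:\langle x_n-v,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{cases}\tag{1.1}
$$

We call $\theta_n\ge0$ the *slack*. In the classical algorithms $\theta_n=0$. Kim and Xu [7] and Sahu et al. [16] used a positive slack for asymptotically nonexpansive and asymptotically strict pseudocontractive mappings.

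Ceng et al. [5] inserted a viscosity term into the trial point. Qiu, Chen and Ceng [14] added a strongly positive linear bounded operator $V$. When their pseudocontractive mapping is the identity, their trial point is

$$z_n=\sigma_n\mu f(u_n)+(I-\sigma_nV)u_n,\tag{1.2}$$

where $f$ is a contraction, $\sigma_n\to0$, and $u_n$ is obtained from $x_n$ by an extragradient step and two finite families of resolvents. Their slack has the order $\sigma_n\Delta_n$, where $\Delta_n$ is a supremum over the solution set $\Omega$. Thus $\Omega$ is assumed bounded, and $\theta_n$ depends on the set that is being sought. The purpose of this slack is to secure the inclusion

$$\Omega\subset C_n\cap Q_n .\tag{1.3}$$

Other treatments of errors also preserve (1.3). Solodov and Svaiter [17] and Marcavillaca and Roldán [11] allow inexact resolvents, but construct half-spaces that still contain $\Omega$. Madariaga's stochastic method [10] keeps the inclusion almost surely. Kimura [8] allows nonsummable errors in the projection step of a shrinking projection method.

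The slack limits the accuracy, because (1.1) does not move when $\|x_n-z_n\|\le\sqrt{\theta_n}$. This suggests a question that we have not found in the literature.

> *How small may the slack be, compared with the perturbation $\|z_n-u_n\|$, if the iterates are still to converge to $P_\Omega x_0$?*

We answer it for the following class of steps.

**Definition 1.1.** Let $M$ be a maximal monotone mapping with $\operatorname{dom}M\subset C$, and let $\nu\in(0,1]$. A mapping $W:C\to C$ is called a *$\nu$-step for $M$* if

$$\|Wx-y\|^2\le\|x-y\|^2-\nu\|x-Wx\|^2+2\langle w,y-x\rangle+\nu^{-1}\|w\|^2\tag{1.4}$$

for all $x\in C$, $y\in\operatorname{dom}M$ and $w\in My$.

Averaged mappings, resolvents and extragradient steps are of this type (Lemma 2.4). In this paper we prove that, for $\nu$-steps associated with a single mapping $M$, a slack of order $\|z_n-u_n\|^{4/3}$ suffices (Theorem 3.1). We then show that this order is optimal, already for the perturbation (1.2) in the plane (Theorem 4.1).

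The inclusion (1.3) can fail at all large $n$ (Example 4.2), so the usual proof is not available. We replace $\Omega$ by a moving point on the regularization path of Browder [3] and Bruck [4]. The Lagrange multipliers of (1.1) then show that old errors are forgotten fast enough.

## 2. Preliminaries

**Lemma 2.1.** *Let $\ell_1,\dots,\ell_m$ be continuous affine functions on $H$ that are all negative at some point of $C$. Let $\bar x$ be the element of least norm in $\{v\in C:\ell_i(v)\le0,\ 1\le i\le m\}$. Then there are $\beta_1,\dots,\beta_m\ge0$ such that*

$$\|v-\bar x\|^2+\|\bar x\|^2-\|v\|^2\le\sum_i\beta_i\ell_i(v),\qquad\forall v\in C.$$

*Proof.* By the Lagrange multiplier theorem under Slater's condition [9, Section 8.3], there are $\beta_i\ge0$ such that $\bar x$ minimizes $\Lambda=\|\cdot\|^2+\sum_i\beta_i\ell_i$ over $C$ and $\Lambda(\bar x)=\|\bar x\|^2$. Since $\Lambda-\|\cdot\|^2$ is affine, $\Lambda(v)\ge\Lambda(\bar x)+\|v-\bar x\|^2$ on $C$. □

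**Lemma 2.2** ([3, 4]; see also [2, Chapter 23]). *Let $M$ be maximal monotone with $\Omega=M^{-1}0\neq\emptyset$. For $\varepsilon>0$ let $y_\varepsilon$ be the unique point with $\varepsilon(x_0-y_\varepsilon)\in My_\varepsilon$. Then $\varepsilon\mapsto y_\varepsilon$ is continuous, $\|y_\varepsilon-x_0\|\le\|P_\Omega x_0-x_0\|$, and $y_\varepsilon\to P_\Omega x_0$ as $\varepsilon\to0$.*

**Lemma 2.3.** *In (1.1), if $\|x_n-z_n\|^2\le\theta_n$, then $x_{n+1}=x_n$. Whenever $C_n\cap Q_n\ne\emptyset$, we have $C_n\cap Q_n\subset Q_{n+1}$ and*

$$\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2\ge\|x_{n+1}-x_n\|^2\ge\tfrac14\big(\|x_n-z_n\|-\sqrt{\theta_n}\big)_+^2 .\tag{2.1}$$

*Proof.* We have $x_n=P_{Q_n}x_0$. This gives the first assertion and the first inequality. The inclusion is the variational characterization of $x_{n+1}$. Finally, $x_{n+1}\in C_n$ implies

$$\|x_n-z_n\|^2-\theta_n\le2\|x_n-z_n\|\,\|x_{n+1}-x_n\|,$$

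which gives the second inequality. □

**Lemma 2.4.**

(i) *Let $W:C\to C$ be averaged, that is, for some $\nu_0\in(0,1]$,*

$$\|Wx-Wy\|^2\le\|x-y\|^2-\nu_0\|(I-W)x-(I-W)y\|^2,\qquad\forall x,y\in C.\tag{2.2}$$

*Then $M=I-W+N_C$ is maximal monotone and $M^{-1}0=F(W)$. For $t\in(0,1]$, the mapping $(1-t)I+tW$ is a $(\nu_0/8)$-step for $tM$.*

(ii) *If $A$ is maximal monotone with $\operatorname{dom}A\subset C$, then $J_r^A$ is a $\frac12$-step for $rA$.*

(iii) *Let $\mathcal A:C\to H$ be monotone and $\rho$-Lipschitz, and let $\lambda>0$ and $0<\delta\le1-\lambda\rho$. Then $x\mapsto P_C\big(x-\lambda\mathcal AP_C(x-\lambda\mathcal Ax)\big)$ is a $(\delta/4)$-step for $\lambda(\mathcal A+N_C)$.*

*Proof.* The sum of $N_C$ and a continuous monotone mapping from $C$ to $H$ is maximal monotone [15]. This covers the mappings in (i) and (iii). In each part, $u$ denotes the image of $x$ under the step, and $b=x-u$.

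(i) Put $B=I-W$, so that $b=tBx$. Let $w=w'+w''$ with $w'=tBy$ and $w''\in N_Cy$. Since $Wy\in C$ and $x\in C$, we have $\langle w'',w'\rangle\ge0$ and $\langle w'',y-x\rangle\ge0$. In particular $\|w'\|\le\|w\|$, which shows that $M^{-1}0=F(W)$. By (2.2) and $t\le1$,

$$2\langle b-w',x-y\rangle\ge(1+\nu_0)\|b-w'\|^2 .$$

Therefore

$$
\begin{aligned}
\|u-y\|^2-\|x-y\|^2&=2\langle b,y-x\rangle+\|b\|^2\\
&\le2\langle w,y-x\rangle-\nu_0\|b\|^2+4\|b\|\|w\|\\
&\le2\langle w,y-x\rangle-\tfrac{\nu_0}2\|b\|^2+\tfrac8{\nu_0}\|w\|^2 .
\end{aligned}
$$

(ii) Since $b\in rAu$, we have $\langle b-w,u-y\rangle\ge0$ for $w\in rAy$. Hence

$$\|u-y\|^2-\|x-y\|^2=-\|b\|^2-2\langle b,u-y\rangle\le-\|b\|^2+2\langle w,y-x\rangle+2\langle w,b\rangle .$$

Now use $2\langle w,b\rangle\le\frac12\|b\|^2+2\|w\|^2$.

(iii) Put $v=P_C(x-\lambda\mathcal Ax)$. The standard extragradient computation (see [12]) gives, for $y\in C$,

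$$
\begin{aligned}
\|u-y\|^2&\le\|x-y\|^2-\|x-v\|^2-\|v-u\|^2+2\langle x-\lambda\mathcal Av-v,u-v\rangle+2\lambda\langle\mathcal Av,y-v\rangle\\
&\le\|x-y\|^2-\delta\big(\|x-v\|^2+\|v-u\|^2\big)+2\lambda\langle\mathcal Av,y-v\rangle .
\end{aligned}
$$

For $w\in\lambda(\mathcal A+N_C)y$, monotonicity gives

$$2\lambda\langle\mathcal Av,y-v\rangle\le2\langle w,y-v\rangle\le2\langle w,y-x\rangle+\tfrac\delta2\|x-v\|^2+\tfrac2\delta\|w\|^2 .$$

It remains to use $\|x-v\|^2+\|v-u\|^2\ge\frac12\|b\|^2$. □

**Lemma 2.5.** *Let $A_1,\dots,A_k,B_1,\dots,B_l$ be maximal monotone mappings with domains in $C$ and with a common zero. Let $r>0$, let $a_0,\dots,a_l>0$ have sum $1$, and put*

$$S_r=J_r^{A_k}\cdots J_r^{A_1},\qquad G_r=a_0I+\sum_{j=1}^la_jJ_r^{B_j}.$$

*Then $S_rG_r:C\to C$ satisfies (2.2) with $\nu_0=1/(k+1)$, and $F(S_rG_r)$ is the set of common zeros.*

*Proof.* The mapping $G_r$ and the resolvents satisfy (2.2) with constant $1$. Adding the inequalities for the $k+1$ factors and applying the Cauchy–Schwarz inequality gives the first assertion.

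Let $p$ be a common zero and $x\in F(S_rG_r)$. The same sum, taken with $y=p$, shows that every factor fixes $x$. Then

$$\|x-p\|^2=\|G_rx-p\|^2\le\|x-p\|^2-\sum_ja_j\|x-J_r^{B_j}x\|^2,$$

so $x$ is a common zero. The converse is clear. □

## 3. Iterative algorithm and strong convergence theorem

In the main theorem the perturbation is arbitrary. It may be a viscosity term, an error in evaluating the resolvents, or both.

**Theorem 3.1.** *Let $M$ be a maximal monotone mapping with $\operatorname{dom}M\subset C$ and $\Omega=M^{-1}0\ne\emptyset$. Let $\nu,\tau\in(0,1]$, and for each $n$ let $W_n$ be a $\nu$-step for $t_nM$, where $\tau\le t_n\le1$. Take $x_0\in C$, and put $p_0=P_\Omega x_0$ and $D=\|x_0-p_0\|$. Generate $\{x_n\}$ by (1.1), with $z_n\in H$ and $\theta_n\ge0$, and write*

$$u_n=W_nx_n,\qquad e_n=u_n-z_n,\qquad d_n=x_n-z_n,\qquad L_n=\max\{\|x_n-x_0\|,\|d_n\|\}.$$

*Suppose that, whenever $x_n$ is defined and $\|x_n-x_0\|\le D$, at least one of the following conditions holds:*

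(i) $\theta_n\ge KL_n^{2/3}\|e_n\|^{4/3}$, *where* $K=41/(\tau\nu^2)$;

(ii) $256\,L_n\|e_n\|^2\le\tau\nu^3\|d_n\|^3$.

*Then the following statements hold:*

(1) *$\{x_n\}$ is well defined, and*

$$\|x_n-p_0\|^2\le2\big(D^2-\|x_n-x_0\|^2\big),\qquad\sum_{n=0}^\infty\big(\|d_n\|-\sqrt{\theta_n}\big)_+^2\le4D^2;$$

(2) *if $\theta_n\to0$ and $e_n\to0$, then $\{x_n\}$ converges strongly to $p_0$.*

*Proof.* The proof has five steps.

**Step 1.** Reductions and notation.

Call $n$ *active* if $\|d_n\|^2>\theta_n$. At an inactive index $x_{n+1}=x_n$, by Lemma 2.3. At an active index (i) implies (ii), because $\|d_n\|^3>\theta_n^{3/2}$ and $41^{3/2}>256$.

Suppose that $D=0$ and $x_n=x_0$. Then (1.4) with $y=x_0$ and $w=0$ gives $u_n=x_0$. So $e_n=d_n$ and $L_n=\|d_n\|$, and (ii) shows that $n$ cannot be active. Hence $x_n\equiv x_0$ and the theorem holds. From now on $D>0$, and by translation we assume $x_0=0$.

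Define the affine functions

$$
\begin{aligned}
\varphi_n(v)&=\|z_n-v\|^2-\|x_n-v\|^2-\theta_n,\\
\psi_n(v)&=2\langle x_n,x_n-v\rangle=\|v-x_n\|^2+\|x_n\|^2-\|v\|^2 .
\end{aligned}
$$

Then $C_n=\{v\in C:\varphi_n(v)\le0\}$ and $Q_n=\{v\in C:\psi_n(v)\le0\}$.

Let $y_\varepsilon\in C$ be as in Lemma 2.2. Since $0\notin\Omega$, we have $y_\varepsilon\ne0$. Put

$$g_n(\varepsilon)=\|y_\varepsilon\|^2-\|x_n\|^2,\qquad\Gamma(\varepsilon)=\frac{2\varepsilon}\nu\|y_\varepsilon\|^2>0,\qquad\kappa_1=\frac{\tau\nu}6,\qquad\kappa_2=\frac{\nu\kappa_1}4 .$$

In this notation,

$$\|y_\varepsilon-x_n\|^2=g_n(\varepsilon)+\psi_n(y_\varepsilon).\tag{3.1}$$

Call $\varepsilon$ *$n$-admissible* if $g_n(\varepsilon)\ge\Gamma(\varepsilon)$.

Suppose that $\|x_n\|<D$. The continuous function $g_n-\Gamma$ tends to $D^2-\|x_n\|^2>0$ as $\varepsilon\to0$, and it equals $-\|x_n\|^2$ at $\varepsilon=\nu/2$. So all small $\varepsilon$ are $n$-admissible, and we can choose $\varepsilon_n\in(0,\nu/2]$ with

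$$g_n(\varepsilon_n)=\Gamma(\varepsilon_n).\tag{3.2}$$

**Step 2.** If $n$ is active and $\varepsilon$ is $n$-admissible, then

$$\varphi_n(y_\varepsilon)\le-\frac\nu3\|d_n\|^2+s_n\Big(\frac{\kappa_2}2\|y_\varepsilon-x_n\|^2-\kappa_1\Gamma(\varepsilon)\Big),\qquad s_n:=\frac{\|d_n\|}{L_n}\in(0,1].\tag{3.3}$$

We omit $n$ and $\varepsilon$ from the notation. Admissibility gives $\|x\|\le\|y\|\le D$, so (ii) holds. The vector $w=-t\varepsilon y$ belongs to $tMy$, and

$$2\langle w,y-x\rangle=-t\varepsilon\big(g+\|y-x\|^2\big)\le-t\varepsilon g,\qquad\nu^{-1}\|w\|^2=\tfrac12t^2\varepsilon\Gamma\le\tfrac12t\varepsilon g .$$

Therefore (1.4) yields

$$\|u-y\|^2-\|x-y\|^2\le-\nu\|x-u\|^2-\tfrac12\tau\varepsilon g .\tag{3.4}$$

Inequality (3.4) does not require $n$ to be active.

Since $z=u-e$ and $x-u=d-e$,

$$\|z-y\|^2-\|u-y\|^2=2\langle e,y-x\rangle+2\langle e,d\rangle-\|e\|^2,\qquad\|x-u\|^2\ge\|d\|^2-2\|e\|\|d\| .$$

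Together with (3.4), these give

$$\varphi(y)\le-\nu\|d\|^2+4\|e\|\|d\|+2\|e\|\|y-x\|-\tfrac12\tau\varepsilon g .$$

Condition (ii) says that $\|e\|\le\frac1{16}\sqrt{\tau\nu^3s}\,\|d\|$. Hence

$$4\|e\|\|d\|\le\frac\nu4\|d\|^2,\qquad2\|e\|\|y-x\|\le\frac\nu4\|d\|^2+\frac{\tau\nu^2}{64}\,s\|y-x\|^2 .$$

As $\tau\nu^2/64\le\kappa_2/2$, we obtain

$$\varphi(y)\le-\frac\nu2\|d\|^2-\frac12\tau\varepsilon g+\frac{\kappa_2}2\,s\|y-x\|^2 .\tag{3.5}$$

Next, $s\le1$, $s\|x\|\le\|d\|$ and $\|x\|\le\|y\|$, so

$$s\Gamma=\frac{2\varepsilon}\nu s\big(g+\|x\|^2\big)\le\frac{2\varepsilon g}\nu+\frac{2\varepsilon}\nu\|y\|\|d\|\le\frac{2\varepsilon g}\nu+\frac{\varepsilon\Gamma}\nu+\frac12\|d\|^2\le\frac{3\varepsilon g}\nu+\frac12\|d\|^2 .$$

Thus $\kappa_1s\Gamma\le\frac12\tau\varepsilon g+\frac\nu{12}\|d\|^2$. Combining this with (3.5) proves (3.3).

**Step 3.** For every $n$, the point $x_n$ is defined and $\|x_n\|<D$. Moreover, there is a number $U_n\in[0,4/(3\kappa_1)]$, positive unless $x_n=0$, such that

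$$\psi_n(y_\varepsilon)\le U_n\big(\kappa_2g_n(\varepsilon)-\kappa_1\Gamma(\varepsilon)\big)\quad\text{for all $n$-admissible }\varepsilon.\tag{3.6}$$

We use induction. For $n=0$ we have $\psi_0\equiv0$ and take $U_0=0$. Assume the assertion for $n$. If $n$ is inactive, take $U_{n+1}=U_n$. Suppose now that $n$ is active.

Since $\kappa_2U_n\le\nu/3$, (3.1) and (3.6) give

$$\|y_\varepsilon-x_n\|^2\le2g_n(\varepsilon)\tag{3.7}$$

for all $n$-admissible $\varepsilon$. For these $\varepsilon$, (3.3) now gives

$$\varphi_n(y_\varepsilon)\le-\frac\nu3\|d_n\|^2+s_n\big(\kappa_2g_n(\varepsilon)-\kappa_1\Gamma(\varepsilon)\big).\tag{3.8}$$

By (3.2) and $\kappa_2\le\kappa_1/4$,

$$\kappa_2g_n(\varepsilon_n)-\kappa_1\Gamma(\varepsilon_n)\le-\tfrac34\kappa_1\Gamma(\varepsilon_n)<0.\tag{3.9}$$

Hence $\varphi_n(y_{\varepsilon_n})<0$. Also, either $\psi_n(y_{\varepsilon_n})<0$ or $\psi_n\equiv0$. In particular $y_{\varepsilon_n}\in C_n\cap Q_n$, and $x_{n+1}$ is defined.

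Apply Lemma 2.1, omitting the constraint $\psi_n$ if it vanishes identically. We obtain $\beta,\gamma\ge0$ with

$$\psi_{n+1}(v)\le\beta\psi_n(v)+\gamma\varphi_n(v),\qquad\forall v\in C.\tag{3.10}$$

For $v=x_n$ this reads

$$\|x_{n+1}-x_n\|^2+\|x_{n+1}\|^2-\|x_n\|^2\le\gamma\big(\|d_n\|^2-\theta_n\big).$$

By (2.1) and the activity of $n$, it follows that

$$0<\|x_{n+1}\|^2-\|x_n\|^2\le\gamma\|d_n\|^2 .\tag{3.11}$$

In particular $\gamma>0$. Define

$$U_{n+1}=\beta U_n+\gamma s_n>0 .$$

From (3.6), (3.8) and (3.10), every $n$-admissible $\varepsilon$ satisfies

$$\psi_{n+1}(y_\varepsilon)\le U_{n+1}\big(\kappa_2g_n(\varepsilon)-\kappa_1\Gamma(\varepsilon)\big)-\frac\nu3\gamma\|d_n\|^2 .\tag{3.12}$$

We first use (3.12) with $\varepsilon=\varepsilon_n$. By (3.1), $\psi_{n+1}(y_\varepsilon)\ge-g_{n+1}(\varepsilon)$. So (3.9), (3.11) and (3.2) give

$$0<\tfrac34\kappa_1U_{n+1}\Gamma(\varepsilon_n)\le g_{n+1}(\varepsilon_n)\le g_n(\varepsilon_n)=\Gamma(\varepsilon_n).$$

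Therefore $\|x_{n+1}\|<\|y_{\varepsilon_n}\|\le D$ and $U_{n+1}\le4/(3\kappa_1)$.

Now let $\varepsilon$ be $(n+1)$-admissible. Then it is $n$-admissible, and by (3.11),

$$g_n(\varepsilon)\le g_{n+1}(\varepsilon)+\gamma\|d_n\|^2 .$$

Insert this into (3.12). Since $\kappa_2U_{n+1}\le\nu/3$, the last term of (3.12) absorbs the extra term $\kappa_2U_{n+1}\gamma\|d_n\|^2$. This proves (3.6) for $n+1$ and completes the induction.

**Step 4.** Statement (1) holds.

Inequality (3.7) follows from (3.1) and (3.6), so it holds for every $n$. Letting $\varepsilon\to0$ in it gives the first inequality of (1). Summing (2.1) gives the second.

We also record, for use in Example 4.2, a consequence of (3.1), (3.2), (3.6) and (3.9). In the original coordinates,

$$\Big(1-\frac{2\varepsilon_n}\nu\Big)\|y_{\varepsilon_n}-x_0\|^2=\|x_n-x_0\|^2,\qquad\|x_n-y_{\varepsilon_n}\|^2\le\frac{2\varepsilon_n}\nu D^2 .\tag{3.13}$$

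**Step 5.** Statement (2) holds.

By (1) and $\theta_n\to0$, we have $d_n\to0$. Hence $x_n-u_n=d_n-e_n\to0$. The sequence $\|x_n\|$ increases to some $R\le D$.

Suppose that $R<D$. By Lemma 2.2 there is $\varepsilon>0$ with $\|y_\varepsilon\|^2-R^2\ge\Gamma(\varepsilon)$. This $\varepsilon$ is $n$-admissible for every $n$, so (3.4) gives

$$\|u_n-y_\varepsilon\|^2-\|x_n-y_\varepsilon\|^2\le-\tfrac12\tau\varepsilon\Gamma(\varepsilon)<0,\qquad\forall n .$$

The left side tends to $0$, because $\{x_n\}$ is bounded and $x_n-u_n\to0$. This is a contradiction. Thus $R=D$, and (1) gives $x_n\to p_0$. □

**Corollary 3.2.** *Let $u_n$, $\Omega$, $\nu$ and $\tau$ be given by one of the following choices, and assume that $\Omega\ne\emptyset$.*

(a) *$u_n=\alpha_nx_n+(1-\alpha_n)S_rG_rx_n$, with $S_r,G_r$ as in Lemma 2.5 and $0\le\alpha_n\le a<1$. Here $\Omega=\bigcap_iA_i^{-1}0\cap\bigcap_jB_j^{-1}0$, $\nu=1/(8k+8)$ and $\tau=1-a$.*

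(b) *$u_n=J_{r_n}^Ax_n$, with $A$ as in Lemma 2.4(ii) and $0<\tau r\le r_n\le r$. Here $\Omega=A^{-1}0$ and $\nu=1/2$.*

(c) *$u_n=P_C\big(x_n-\lambda_n\mathcal AP_C(x_n-\lambda_n\mathcal Ax_n)\big)$, with $\mathcal A$ as in Lemma 2.4(iii) and $0<\tau\lambda\le\lambda_n\le\lambda<1/\rho$. Here $\Omega=VI(C,\mathcal A)$ and $\nu=(1-\lambda\rho)/4$.*

*Let $V$ be a bounded linear operator, let $f$ be Lipschitz, and let $\sigma_n\in[0,1]$ tend to $0$. Define $z_n$ by (1.2), and put*

$$\theta_n=\frac{41}{\tau\nu^2}\,\max\{\|x_n-x_0\|,\|x_n-z_n\|\}^{2/3}\,\|z_n-u_n\|^{4/3}.\tag{3.14}$$

*Then the sequence (1.1) is well defined and converges strongly to $P_\Omega x_0$, and $\theta_n=O(\sigma_n^{4/3})$. The convergence also holds for every prescribed sequence $\theta_n\to0$ with $\theta_n\ge K'\sigma_n^{4/3}$, where $K'$ depends on the data but not on $\{\sigma_n\}$.*

*Proof.* By Lemmas 2.4 and 2.5, each choice fits the setting of Theorem 3.1. Suppose that $\|x_n-x_0\|\le D$. Then (1.4) gives $\|u_n-p_0\|\le\|x_n-p_0\|\le2D$. Let $m$ be a bound for $\|(V-\mu f)u\|$ on the ball $\|u-p_0\|\le2D$. Then $\|e_n\|\le m\sigma_n$ and $L_n\le4D+m$. The assertions follow from Theorem 3.1, with $K'=K(4D+m)^{2/3}m^{4/3}$. □

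## 4. Sharpness of the exponent

We first show that $4/3$ cannot be increased. The data are fixed, and the perturbation is an arbitrarily small viscosity term of the form (1.2).

**Theorem 4.1.** *Let $C=H=\mathbb R^2$, $\Omega=[-1,1]\times\{0\}$, $x_0=(0,1)$ and $u_n=P_\Omega x_n$. Define $z_n$ by (1.2) with $V=I$ and $\mu f\equiv(1,0)$. Let $0<\sigma\le8^{-3}$ and $N=\lfloor800^2\sigma^{-4/3}\rfloor$, and suppose that*

$$\sigma\le\sigma_n\le2\sigma,\qquad0\le\theta_n\le400^{-2}\sigma^{4/3},\qquad0\le n\le N .$$

*Then there is $m\le N+1$ such that $x_m$ is defined and $\|x_m-x_0\|>1=\|P_\Omega x_0-x_0\|$. Consequently, whatever the later parameters are, (1.1) does not produce a sequence converging to $P_\Omega x_0$.*

*Proof.* Put $t=\sigma^{1/3}\le1/8$ and $v=(8t,t^2)$. Consider $n\le N$ such that $x_n=(\xi,\zeta)$ is defined and $\|x_n-x_0\|\le1$. Then $|\xi|\le1$, $\xi^2\le2\zeta$ and $u_n=(\xi,0)$. Moreover $x_n-z_n=(-s,\zeta)$, where $s=\sigma_n(1-\xi)\in[0,4t^3]$.

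**Step 1.** $v\in C_n$.

We have

$$\|z_n-v\|^2-\|x_n-v\|^2=\big[-2s(8t-\xi)+s^2\big]+\big[2\zeta t^2-\zeta^2\big].$$

If $\xi\le4t$, then $s\ge t^3/2$. The first bracket is at most $-4st\le-2t^4$, and the second is at most $t^4$.

If $\xi>4t$, then $s\le2t^3$ and $\zeta>8t^2$. The first bracket is at most $2s\xi\le\xi^4/16$, and the second is at most $-\frac34\zeta^2\le-\frac3{16}\xi^4$.

In both cases the sum is negative, so $v\in C_n$. By Lemma 2.3 and induction, as long as $n\le N$ and $\|x_n-x_0\|\le1$, we have $v\in C_n\cap Q_n$ and $x_{n+1}$ is defined.

**Step 2.** $\|x_n-z_n\|\ge t^2/200$.

The relation $v\in Q_n$ gives

$$(t^2-\zeta)(1-\zeta)\le8t\xi-\xi^2\le8t\sqrt{2\zeta}.$$

If $\zeta<t^2/200$, the left side exceeds $0.99\,t^2$ and the right side is less than $0.8\,t^2$. This is impossible, so $\|x_n-z_n\|\ge\zeta\ge t^2/200$.

**Step 3.** The iterates leave the unit disc about $x_0$.

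Since $\sqrt{\theta_n}\le t^2/400$, (2.1) and Step 2 show that $\|x_n-x_0\|^2$ increases by at least $t^4/800^2$ at each of these steps. It therefore exceeds $1$ after at most $N+1$ steps. It never decreases afterwards, which proves the last assertion. □

For example, take $\sigma_n=(n+n_0)^{-1/2}$ and $\theta_n=\sigma_n^a$ with these data and with $n_0$ sufficiently large. The method converges to $P_\Omega x_0$ if $0<a<4/3$, by Corollary 3.2(b) with $A=N_\Omega$. It fails if $a>4/3$, by Theorem 4.1 with $\sigma=\sigma_0/2$.

The exponent $3/2$ in the relative error condition (ii) of Theorem 3.1 is also sharp. Take $\theta_n=0$, with $\sigma_n=\sigma$ for $n<m$ and $\sigma_n=0$ afterwards, where $m$ is the first exit index. For $n<m$ we have $\|e_n\|\le4\sigma$ and $\|d_n\|\ge\sigma^{2/3}/200$. So, for any $c>0$ and $0\le b<3/2$, this failing run satisfies $\|e_n\|\le c\|d_n\|^b$ once $\sigma$ is small.

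The next example shows that Theorem 3.1 cannot be proved through (1.3).

**Example 4.2.** *With one fixed resolvent and the slack (3.14), it can happen that $x_n\to P_\Omega x_0$ while $\Omega\cap C_n=\emptyset$ for all large $n$.*

Let $C=H$ be complex $\ell^2$, regarded as a real Hilbert space. Define $(Ax)_j=i\,2^{-j}x_j$ for $j\ge1$, and take $x_0=(1/j)_{j\ge1}$. Then $\Omega=\{0\}$. Put $u_n=J_1^Ax_n$, so that $M=A$, $\nu=1/2$ and $\tau=1$.

The vector $b_n=x_n-u_n=Au_n$ is orthogonal to $u_n$, and $\|b_n\|\le\|u_n\|$. Both vectors are nonzero as long as $\|x_n-x_0\|<D$. Consider the trial point

$$z_n=\Big(1+\frac{\|b_n\|^2}{\|u_n\|^2}\Big)u_n .\tag{4.1}$$

Use it, together with the slack (3.14), if this slack is at most $\|b_n\|^2/4$. Otherwise take $z_n=u_n$ and $\theta_n=0$.

Condition (i) holds in both cases, so $\|x_n-x_0\|<D$ for all $n$, by Step 3 of the proof of Theorem 3.1. Also $\|e_n\|\le\|b_n\|\le\|d_n\|$ and $\sqrt{\theta_n}\le\|d_n\|/2$. Theorem 3.1(1) gives $d_n\to0$, and then Theorem 3.1(2) gives $x_n\to0$.

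By (3.13), $\varepsilon_n\to0$ and $\|x_n-y_{\varepsilon_n}\|\le2D\sqrt{\varepsilon_n}$. The mapping $I-J_1^A$ is nonexpansive, and $\|(I-J_1^A)y_\varepsilon\|\le\|Ay_\varepsilon\|\le\varepsilon D$. Therefore

$$\|b_n\|\le3D\sqrt{\varepsilon_n},\qquad\|u_n\|\ge\|y_{\varepsilon_n}\|-5D\sqrt{\varepsilon_n}.$$

On the other hand, for $\varepsilon\le1/4$,

$$\|y_\varepsilon\|^2=\sum_{j\ge1}\frac{\varepsilon^2}{\varepsilon^2+4^{-j}}\cdot\frac1{j^2}\ge\frac1{2\lceil\log_2(1/\varepsilon)\rceil}.$$

It follows that the error in (4.1) satisfies

$$\Big(\frac{\|b_n\|^2}{\|u_n\|}\Big)^a=o\big(\|b_n\|^2\big)\qquad\text{for every }a>1 .$$

Taking $a=4/3$, we see that (4.1) is used for all large $n$. For these $n$,

$$\|z_n\|^2\ge\|u_n\|^2+2\|b_n\|^2=\|x_n\|^2+\|b_n\|^2>\|x_n\|^2+\theta_n ,$$

so $0\notin C_n$. At these iterates, no slack of order $\|e_n\|^a$ with $a>1$ would put $0$ in $C_n$ for large $n$.

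**Example 4.3.** In each of the following variants $D=1$, the errors are at most $\sigma\in(0,1)$, and every slack not exceeding $\sigma/2$ leads to failure. Thus no exponent larger than $1$ works for all data.

(a) *A merely nonexpansive mapping.* Let $H=\mathbb R$, $W=-I$, $x_0=1$ and $z_0=Wx_0-\sigma$. Then

$$C_0=\Big\{v:v\le-\frac\sigma2+\frac{\theta_0}{4+2\sigma}\Big\}\subset(-\infty,0).$$

Hence $|x_1-x_0|>1$, and the iterates cannot converge to the fixed point $0$.

(b) *Keeping all half-spaces.* Let $H=\mathbb C$, $\omega=\sqrt\sigma$ and $W_\pm x=x/(1\mp i\omega)$. These are resolvents of skew mappings, and $0$ is their only fixed point. Take $x_0=1$ and $z_0=1+i\omega$. Then $|z_0-W_+x_0|\le\sigma$, and

$$C_0=\{v:\operatorname{Im}v\ge h\},\qquad h=\frac{\omega^2-\theta_0}{2\omega}\in\Big[\frac\omega4,\frac\omega2\Big].$$

The shrinking projection method of Takahashi et al. [18] projects $x_0$ onto $C_0\cap\dots\cap C_n$. All its later iterates lie in $C_0$, so they cannot converge to $0$. For small $\sigma$, the slack (3.14) is at most $\sigma/2$. With that slack the CQ method for $W_+$ does recover from the same first error, by Theorem 3.1.

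(c) *Alternating two resolvents.* Continue (b) by (1.1), so that $x_1=1+ih$ and $Q_1=C_0$. Take $z_1=x_1-i\omega$. Then $|z_1-W_-x_1|\le|\omega^2-\omega h|\le\sigma$, and $C_1\subset\{v:\operatorname{Im}v<h\}$. Hence $C_1\cap Q_1=\emptyset$.

**Remark 4.4.**

(1) Corollary 3.2(a) treats the scheme of [14] with $T=I$, $\mathcal A=0$ and $r_n\equiv r$. In this case it lowers the slack from order $\sigma_n$ to the optimal order $\sigma_n^{4/3}$. It also removes the supremum over $\Omega$ and the boundedness of $\Omega$.

(2) Theorem 3.1(1) also applies to errors that do not vanish. If $\|e_n\|\le\sigma$ and $\theta_n=KL_n^{2/3}\sigma^{4/3}$, then $L_n\le4D+\sigma$, and
$$\limsup_{n\to\infty}\|x_n-W_nx_n\|\le\sqrt K\,(4D+\sigma)^{1/3}\sigma^{2/3}+\sigma .$$
With a slack of order $\sigma$, the algorithm stops moving at residuals of order $\sigma^{1/2}$.

(3) Condition (ii) of Theorem 3.1 requires no slack at all. Unlike the relative error criteria in [11, 17], it allows the half-space itself to exclude solutions.

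(4) All steps in Theorem 3.1 must be associated with multiples of one mapping $M$, and Example 4.3(c) shows that this hypothesis cannot simply be dropped. We do not decide whether the exponent $4/3$ remains valid for $S_{r_n}G_{r_n}$ with varying $r_n$, or for the full composition in [14] with the extragradient step and the powers $T^n$. The numerical constants have not been optimized.
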